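# A SHORT AVERAGING PROOF OF A CORRECTED VISCOSITY THEOREM FOR SPLIT EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a corrected form of Deepho's strong convergence theorem for a viscosity scheme combining split equilibrium problems, variational inclusions and fixed point problems in Hilbert spaces. The error is bounded by a linear functional of a weighted mean of the iterates, and the weak cluster points of these means are solutions. Asymptotic regularity, demiclosedness and the lemmas of Xu and Suzuki are not used. The published statement needs an unspecified index to be interpreted and certain step sizes to be excluded, and we give a counterexample for every excluded value. The conditions on the viscosity and relaxation parameters are unchanged. The summability conditions on the nonexpansive mappings and the resolvent parameters are weakened to convergence.

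2020 Mathematics Subject Classification. 47H05; 47H09; 47H25; 47J25.

Key words and phrases. split equilibrium problem; variational inclusion; viscosity approximation; nonlinear ergodic theorem.

## 1. Introduction

In what follows, $H,H_1,H_2$ are real Hilbert spaces, and $C\subset H_1$, $Q\subset H_2$ are nonempty, closed and convex. A mapping $S$ is *nonexpansive* if it is $1$-Lipschitz. Its fixed point set $Fix(S)$ is then closed and convex. For $\beta>0$, a mapping $B$ is *$\beta$-inverse strongly monotone* ($\beta$-ism) if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for all $x,y$.

The *equilibrium problem* for $F:C\times C\to\mathbb R$ and the *variational inclusion* for $B$ and a maximal monotone operator $M$ have the solution sets

$$EP(F)=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\},\qquad I(B,M)=\{x:0\in Bx+Mx\}.$$

Bifunctions $F_i:Q\times Q\to\mathbb R$ and bounded linear operators $A_i:H_1\to H_2$ define a family of *split equilibrium problems*, with solution set

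$$SEP=\{x\in EP(F):A_ix\in EP(F_i),\ i=1,\dots,N_1\}.$$

Viscosity methods for such problems descend from the work of Halpern [12], Wittmann [23], Moudafi [16] and Marino and Xu [14]. Plubtieng and Sriprad [17] treated an equilibrium problem together with an inclusion and a sequence $\{S_n\}$ of nonexpansive mappings. Kazmi and Rizvi [13] treated a split equilibrium problem. In 2024, Deepho [10] considered the set

$$\Omega=\bigcap_{n\ge1}Fix(S_n)\ \cap\ SEP\ \cap\ \bigcap_{k=1}^N I(B_k,M_k) \tag{1.1}$$

and, with the resolvents recalled in Section 2, the scheme

$$\begin{cases}
u_{i,n}=T^F_{r_n}\big(I-\gamma A_i^*(I-T^{F_i}_{r_n})A_i\big)z_n,\quad i=1,\dots,N_1,\\
\bar z_n=J_{M_N,\lambda_{N,n}}(I-\lambda_{N,n}B_N)\cdots J_{M_1,\lambda_{1,n}}(I-\lambda_{1,n}B_1)u_{i,n},\\
z_{n+1}=\epsilon_n\xi f(z_n)+\sigma_nz_n+\big((1-\sigma_n)I-\epsilon_nD\big)S_n\bar z_n.
\end{cases}\tag{1.2}$$

Here $f$ is a contraction, $D$ is strongly positive, $B_k$ is $\alpha_k$-ism and $\sigma_n\to0$. Theorem 3.1 of [10] asserts that $\{z_n\}$ converges strongly to the point $z=P_\Omega(I-D+\xi f)z$.

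As printed, this assertion is false. It needs three corrections, each justified by a counterexample in Section 4.

1. The index $i$ in the second line of (1.2) is unspecified, and one fixed choice does not suffice. We cover both the reading in which that line holds for every $i$, as the proof in [10] uses it, and the reading in which the $u_{i,n}$ are averaged, as in [22].
2. With $L=\max_i\|A_i\|^2$, the range $0<\gamma<1/L^2$ must be replaced by $0<\gamma<2/L$. Nothing is lost when $L\ge1/2$.
3. The limit of $\lambda_{k,n}$ must not be the endpoint $2\alpha_k$.

The proof in [10] also has a gap that these corrections do not close. Its Step 2 applies Suzuki's lemma, which requires $\liminf\sigma_n>0$.

The shortest earlier route we know to theorems of this type is that of Aoyama and Kimura [1, Theorem 3.3]. They combine the Halpern-type theorem of Aoyama, Kimura, Takahashi and Toyoda [2] with a comparison technique of Suzuki [19]. Written out, this route proves $z_{n+1}-z_n\to0$ by one recursive inequality, locates the weak cluster points by demiclosedness, proves convergence for a constant anchor by a second recursive inequality, and passes to the general scheme by a third. It needs the differences of consecutive mappings to be summable uniformly on every bounded set, whereas [10] assumes this for $S_n$ only on $C$. The term $\sigma_nz_n$ requires further work. For instance, the recent result [11, Theorem 5.3], for one mapping, assumes that $\{\sigma_n\}$ has bounded variation.

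Our proof uses one recursive inequality and never estimates $z_{n+1}-z_n$. Summing that inequality produces a weighted mean of the iterates, so it suffices to locate the weak cluster points of the *means*. For this we borrow the computation behind the nonlinear ergodic theorems of Baillon [3], Brézis and Browder [6] and Takahashi [20]; see [4] for a recent discussion of the conditions on the weights. Shioji and Takahashi [18] used Banach limits for Halpern's iteration, but together with asymptotic regularity. What we contribute is the removal of that step, in Lemma 2.4, which we have not seen elsewhere.

## 2. Preliminaries

**Assumption 2.1.** A bifunction $F:C\times C\to\mathbb R$ satisfies, for all $x,y,w\in C$:

1. $F(x,x)=0$;
2. $F(x,y)+F(y,x)\le0$;
3. $\limsup_{t\downarrow0}F(tw+(1-t)x,y)\le F(x,y)$;
4. $F(x,\cdot)$ is convex and lower semicontinuous.

This is [10, Assumption 2.8], with the misprinted variable in (4) corrected.

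Two classical existence results make the scheme meaningful. Let $r>0$ and let $x$ be any point of the space. Under Assumption 2.1 there is $u=T_r^Fx\in C$ such that

$$F(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0\quad\text{for all }y\in C;$$

see [5, 9]. If $M$ is maximal monotone, there is $u=J_{M,r}x$ with $x\in u+rMu$; see [15]. Uniqueness follows from (2.2) below. Directly from the definitions,

$$Fix(T_r^F)=EP(F),\qquad Fix\big(J_{M,r}(I-rB)\big)=I(B,M).$$

A *forward step* is a mapping $I-\lambda B$, where $B:H\to H$ is $\beta$-ism and $0<\lambda<2\beta$. The next two lemmas are standard (compare [7, 8, 9]). We prove them for completeness.

**Lemma 2.2.** *A product $V=G_m\cdots G_1$ of forward steps is nonexpansive. If $\|Vx-Vq\|=\|x-q\|$, then every partial product $G_j\cdots G_1$ that fixes $q$ also fixes $x$.*

*Proof.* For $G=I-\lambda B$, expanding the square gives

$$\|Gx-Gy\|^2\le\|x-y\|^2-\lambda(2\beta-\lambda)\|Bx-By\|^2. \tag{2.1}$$

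So a forward step either strictly shortens the difference of two points or leaves that difference unchanged. If $\|Vx-Vq\|=\|x-q\|$, no factor shortens it. Hence $G_j\cdots G_1x-G_j\cdots G_1q=x-q$ for every $j$. □

**Lemma 2.3.** *Let $R_r$ be a resolvent $T^F_r$ or $J_{M,r}$ on $H$, and let $E=I-R_r$.*

1. *$E$ is $1$-ism, so $R_r=I-E$ is a forward step.*
2. *For each $x$, the map $r\mapsto R_rx$ is continuous on $(0,\infty)$.*
3. *Let $A:H_1\to H$ be linear, with $\|A\|^2\le L$, $L>0$ and $0<\gamma<2/L$. Then $G=I-\gamma A^*EA$ is a forward step. If $EAq=0$ for some $q$, then $Fix(G)=\{x:EAx=0\}$.*

*Proof.* For $a=R_rx$ and $b=R_sy$ we have

$$\Big\langle a-b,\ \frac{x-a}{r}-\frac{y-b}{s}\Big\rangle\ge0. \tag{2.2}$$

For $M$ this is monotonicity. For $F$, test the inequality defining $a$ at $b$ and the one defining $b$ at $a$, then add and use Assumption 2.1(2).

Taking $s=r$ gives (1). Taking $y=x$ gives $\|a-b\|\le|1-r/s|\,\|x-b\|$, and hence (2). By (1),

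$$\langle A^*EAx-A^*EAy,x-y\rangle\ge\|EAx-EAy\|^2\ge L^{-1}\|A^*EAx-A^*EAy\|^2 .$$

So $G$ is a forward step, and the first inequality with $y=q$ identifies $Fix(G)$. □

The next lemma contains the whole convergence argument.

**Lemma 2.4.** *Let $t_n\in[0,1)$ satisfy $t_n\to0$, $\sum t_n=\infty$ and $\sum|t_{n+1}-t_n|<\infty$. Let $\Phi_n:H\to H$ be $(1-t_n)$-Lipschitz mappings that converge pointwise to $W$. Suppose that $z,v\in H$ satisfy*

$$\Phi_nz=z+t_nv\quad\text{for all }n,\qquad\langle v,y-z\rangle\le0\quad\text{for all }y\in Fix(W).$$

*Then every sequence with $z_{n+1}=\Phi_nz_n$ converges strongly to $z$.*

*Proof.* Translate so that $z=0$. Put $\pi_0=1$, $\pi_n=\pi_{n-1}/(1-t_n)$ and $w_n=\pi_n-\pi_{n-1}=t_n\pi_n$. For a sequence $\{x_j\}$ of numbers or vectors, write

$$\mu_n(x_j)=\frac1{\pi_n}\sum_{j=1}^nw_jx_j .$$

Since $\sum t_n=\infty$, we have $\pi_n\uparrow\infty$. Therefore $\mu_n(1)=1-1/\pi_n\to1$, and $\mu_n(x_j)\to0$ whenever $x_j\to0$.

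**Step 1. The means control the error.** The Lipschitz condition gives $\|z_{n+1}-t_nv\|\le(1-t_n)\|z_n\|$. By induction, $\|z_n\|\le\max\{\|z_1\|,\|v\|\}$. Squaring the same inequality gives

$$\|z_{n+1}\|^2\le(1-t_n)\|z_n\|^2+2t_n\langle v,z_{n+1}\rangle .$$

Multiply by $\pi_n$ and telescope:

$$\|z_{n+1}\|^2\le\frac{\|z_1\|^2}{\pi_n}+2\langle v,m_n\rangle,\qquad m_n:=\mu_n(z_{j+1}). \tag{2.3}$$

As $\{m_n\}$ is bounded, it has a subsequence $m_{n_l}\rightharpoonup y$ with $\langle v,y\rangle=\limsup_n\langle v,m_n\rangle$. If $Wy=y$, then $\langle v,y\rangle\le0$, and (2.3) finishes the proof.

**Step 2. $Wy=y$.** Put $b_j=\|z_j-y\|^2$, a bounded sequence. We have

$$\|z_{j+1}-Wy\|\le\|z_j-y\|+\|\Phi_jy-Wy\|,$$

and the last term tends to $0$. Squaring and expanding the left side gives

$$\|y-Wy\|^2+2\langle z_{j+1}-y,\,y-Wy\rangle\le b_j-b_{j+1}+e_j,\qquad e_j\to0 .$$

Apply $\mu_{n_l}$ and let $l\to\infty$. The inner product term tends to $0$, so

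$$\|y-Wy\|^2\le\limsup_n\mu_n(b_j-b_{j+1}).$$

With $w_0=t_0=0$, we have $w_j-w_{j-1}=t_jw_j+(t_j-t_{j-1})\pi_{j-1}$. Summing by parts and dropping the term $-w_nb_{n+1}\le0$, we get

$$\mu_n(b_j-b_{j+1})\le\frac1{\pi_n}\sum_{j=1}^n(w_j-w_{j-1})b_j
=\mu_n(t_jb_j)+\sum_{j=1}^n(t_j-t_{j-1})\,b_j\,\frac{\pi_{j-1}}{\pi_n}.$$

The first term tends to $0$ because $t_jb_j\to0$. The second tends to $0$ by dominated convergence, since $\sum|t_j-t_{j-1}|b_j<\infty$ and the ratios $\pi_{j-1}/\pi_n\le1$ tend to $0$ for fixed $j$. Hence $Wy=y$. □

## 3. Main Result

**Theorem 3.1.** *Assume the following.*

- *$F:C\times C\to\mathbb R$ and $F_i:Q\times Q\to\mathbb R$ satisfy Assumption 2.1, and $A_i:H_1\to H_2$ is linear with $\|A_i\|^2\le L$, where $L>0$ and $1\le i\le N_1$.*
- *$B_k:H_1\to H_1$ is $\alpha_k$-ism and $M_k$ is maximal monotone on $H_1$, for $1\le k\le N$.*
- *$S_n:H_1\to H_1$ are nonexpansive and converge pointwise to $S$, with $Fix(S)=\bigcap_nFix(S_n)$.*
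- *$f:H_1\to H_1$ is a contraction with constant $\alpha\in(0,1)$, $D$ is bounded and linear on $H_1$ with $\langle Dx,x\rangle\ge\bar\xi\|x\|^2$, and $0<\xi<\bar\xi/\alpha$.*
- *The set $\Omega$ in (1.1) is nonempty.*

*Let $\epsilon_n,\sigma_n\in[0,1]$ and $r_n,\lambda_{k,n}>0$, and suppose that*

- (a) *$\epsilon_n\to0$, $\sum\epsilon_n=\infty$, $\sum|\epsilon_{n+1}-\epsilon_n|<\infty$ and $\sigma_n\to0$;*
- (b) *$0<\gamma<2/L$, $r_n\to r\in(0,\infty)$ and $\lambda_{k,n}\to\lambda_k\in(0,2\alpha_k)$.*

*Fix weights $\omega_i>0$ with sum $1$. Starting from any $z_1\in H_1$, generate $\{z_n\}$ by (1.2), with $\sum_i\omega_iu_{i,n}$ in place of $u_{i,n}$ in the second line. Then $\{z_n\}$ converges strongly to $z=P_\Omega(I-D+\xi f)z$, the unique point of $\Omega$ such that*

$$\langle(D-\xi f)z,\ z-y\rangle\le0\quad\text{for all }y\in\Omega. \tag{3.1}$$

*Proof.* Finitely many indices $n$ may be discarded, so we assume $\lambda_{k,n}<2\alpha_k$. Put

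$$G_{i,n}=I-\gamma A_i^*(I-T^{F_i}_{r_n})A_i,\qquad U_n=\sum_i\omega_iT^F_{r_n}G_{i,n},\qquad V_{k,n}=J_{M_k,\lambda_{k,n}}(I-\lambda_{k,n}B_k),$$

and $W_n=S_nV_{N,n}\cdots V_{1,n}U_n$. Define $G_i,U,V_k,W$ in the same way from $r,\lambda_k,S$.

All these mappings fix each point of $\Omega$, and they are nonexpansive by Lemmas 2.2 and 2.3. Pointwise convergence of nonexpansive mappings is preserved by finite products and convex combinations. So Lemma 2.3(2) gives $W_n\to W$ pointwise.

**Step 1. $Fix(W)=\Omega$.** Let $Wx=x$ and choose $q\in\Omega$. Then

$$\|x-q\|\le\|V_N\cdots V_1Ux-q\|\le\|Ux-q\|\le\sum_i\omega_i\|T_r^FG_ix-q\|\le\|x-q\|,$$

so equality holds throughout. In particular, $\|T_r^FG_ix-q\|=\|x-q\|$ for each $i$. Lemma 2.2 gives $G_ix=x$ and $T^F_rx=x$. Thus $Ux=x$, and $x\in SEP$ by Lemma 2.3(3).

Now $\|V_N\cdots V_1x-q\|=\|x-q\|$, so Lemma 2.2 gives $V_k\cdots V_1x=x$ for every $k$. Hence each $V_k$ fixes $x$, and $Sx=Wx=x$. Therefore $x\in\Omega$.

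**Step 2. The point $z$.** By Step 1, $\Omega$ is closed and convex. The mapping $K=D-\xi f$ is Lipschitz and strongly monotone with constant $\bar\xi-\alpha\xi>0$. So $P_\Omega(I-\tau K)$ is a contraction for small $\tau>0$. For every $\tau>0$, its fixed points are exactly the solutions of (3.1) in $\Omega$. Hence there is a unique solution $z$, and $z=P_\Omega(I-K)z$.

**Step 3. Convergence.** The scheme reads $z_{n+1}=\Phi_nz_n$, where

$$\Phi_n=\epsilon_n\xi f+\sigma_nI+\big((1-\sigma_n)I-\epsilon_nD\big)W_n .$$

By (a), $\Phi_n\to W$ pointwise. Fix $\kappa\in(\alpha\xi,\bar\xi)$, and put $c=\kappa-\alpha\xi$ and $s_n=1-\sigma_n$. For large $n$ we have $\epsilon_n\kappa<s_n$ and $\epsilon_n\|D\|^2\le2s_n(\bar\xi-\kappa)$. Then

$$\|s_nI-\epsilon_nD\|^2\le s_n^2-2s_n\epsilon_n\bar\xi+\epsilon_n^2\|D\|^2\le(s_n-\epsilon_n\kappa)^2 .$$

So $\Phi_n$ is Lipschitz with constant $\epsilon_n\xi\alpha+\sigma_n+s_n-\epsilon_n\kappa=1-c\epsilon_n$. Finally, $\Phi_nz=z-\epsilon_nKz$. By Step 1 and (3.1), Lemma 2.4 applies with $t_n=c\epsilon_n$ and $v=-Kz/c$. Hence $z_n\to z$. □

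We now return to the formulation in [10]. There $L=\max_i\|A_i\|^2$, the largest spectral radius of the $A_i^*A_i$, and the $B_k$ are given only on $C$. Condition (a) is the same. In place of (b), it is assumed that

$$\begin{gathered}
0<\gamma<1/L^2,\qquad \inf_n r_n>0,\qquad \sum_n|r_{n+1}-r_n|<\infty,\\
0<\lambda_{k,n}\le2\alpha_k,\qquad\liminf_n\lambda_{k,n}>0,\qquad\sum_n|\lambda_{k,n+1}-\lambda_{k,n}|<\infty .
\end{gathered}\tag{3.2}$$

The further hypothesis $\sum_n\sup_{x\in C}\|S_{n+1}x-S_nx\|<\infty$ of [10] is not needed.

**Corollary 3.2.** *Take the data of Theorem 3.1, allowing the $B_k$ to be defined only on $C$, provided the iterates are defined. Assume (a), (3.2), $\gamma L<2$ and $\lim_n\lambda_{k,n}\ne2\alpha_k$ for all $k$. Then the conclusion of Theorem 3.1 holds for the averaged scheme. It also holds for every sequence that satisfies (1.2) for all $i$.*

*Proof.* Sequences of bounded variation converge, so (b) holds.

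A mapping $B_k$ is $\alpha_k$-ism exactly when $I-2\alpha_kB_k$ is nonexpansive. By the Kirszbraun–Valentine theorem [21], a nonexpansive mapping from a subset of $H_1$ into $H_1$ has a nonexpansive extension to $H_1$. So $B_k$ has an $\alpha_k$-ism extension to $H_1$. This changes neither the iterates nor $\Omega$, because $\Omega\subset SEP\subset C$. The first assertion follows.

Suppose that (1.2) holds for all $i$. Let $\Omega_i$ be the set (1.1) formed with only the $i$-th split problem. For each $i$, Theorem 3.1 with $N_1=1$ shows that $\{z_n\}$ converges to the solution of (3.1) over $\Omega_i$. The limit therefore lies in $\bigcap_i\Omega_i=\Omega$ and satisfies (3.1). □

Lemma 2.4 also gives a version of the Halpern-type theorem of [2], on a Hilbert space, with no summability condition on the mappings.

**Corollary 3.3.** *Let $S_n:H\to H$ be nonexpansive and converge pointwise to $S$, with $Fix(S)=\bigcap_nFix(S_n)\neq\emptyset$. Let $\epsilon_n\in[0,1]$ be as in (a), and let $u,z_1\in H$. Then $z_{n+1}=\epsilon_nu+(1-\epsilon_n)S_nz_n$ converges strongly to $z=P_{Fix(S)}u$.*

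*Proof.* Apply Lemma 2.4, for large $n$, with $t_n=\epsilon_n$ and $v=u-z$. □

## 4. Illustrative Examples

These examples show that the three corrections are needed. Let $H_1=H_2=C=\mathbb R$ and let all bifunctions be zero, so that $T_r^F=I$ and $T_r^{F_i}=P_Q$. Take

$$N=1,\quad M_1=0,\quad D=I,\quad f\equiv1,\quad\xi=\bar\xi=1,\quad\alpha=\tfrac12,\quad r_n=1,\quad\epsilon_n=\sigma_n=\tfrac1{n+1},\quad z_1=1 .$$

Unless stated otherwise, let $N_1=1$, $Q=\mathbb R$, $A_1=I$, $\gamma=\frac12$, $B_1=0$, $\alpha_1=\lambda_{1,n}=1$ and $S_n=I$.

Each example satisfies every hypothesis of [10, Theorem 3.1] and has $\Omega=\{0\}$. In each, $z_n=1$ implies $S_n\bar z_n=1$ and hence $z_{n+1}=1$. So $z_n=1$ for all $n$, and the limit is not in $\Omega$.

**Example 4.1** (one fixed index). Let $N_1=2$, $Q=[0,\infty)$, $A_1=I$ and $A_2=-I$, so that $SEP=\{0\}$. Use $i=1$ in the second line of (1.2). Then $z_n=1$ gives $u_{1,n}=\bar z_n=1$.

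**Example 4.2** (large $\gamma$). Let $0<L<\frac12$ and take any $\gamma\in[2/L,1/L^2)$. Let $Q=\{0\}$, $A_1=\sqrt L\,I$ and $S_n=(1-\gamma L)^{-1}I$. The mapping $S_n$ is nonexpansive because $\gamma L\ge2$. Here $\bar z_n=(1-\gamma L)z_n$, so $S_n\bar z_n=z_n$.

**Example 4.3** (the endpoint). For any $\alpha_1>0$, let $B_1=I/\alpha_1$, $\lambda_{1,n}=2\alpha_1$ and $S_n=-I$. Then $\bar z_n=-z_n$, so $S_n\bar z_n=z_n$.

## 5. Conclusion

Once its index is interpreted and the failing step sizes are excluded, the theorem of [10] follows from two facts. The limiting mapping has fixed point set $\Omega$, and the weak cluster points of the means in (2.3) are fixed by that mapping. Consecutive mappings are never compared. This is why, under the hypotheses of Theorem 3.1, only $\{\epsilon_n\}$ needs to have bounded variation.
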